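# A Sharp Depth Threshold for Learning Precoding Policy with Edge-GNN

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge-update graph neural network (EdgeGNN) has the same permutation symmetry as the optimal precoding policy, and two layers give it a global receptive field. We determine how many layers it needs to learn the policy when its width and weights are unrestricted. For the EdgeGNN with linear processing, sum pooling and a linear output layer, the answer is four. In independent Rayleigh fading, with the signal-to-noise ratio (SNR) fixed and the numbers of users and antennas proportional, up to three layers improve the sum rate of maximal-ratio transmission by at most a constant. Their approximation error thus grows linearly with the number of users. For any fading law with a density and a finite logarithmic moment, three layers have multiplexing gain at most four, whatever the numbers of users and antennas. With biases, four layers approach the optimal sum rate of linear precoding. In the large Rayleigh system, polynomial width suffices for them to approach the per-user rate of regularized zero-forcing. Global pooling lowers the threshold to three, and arbitrary non-linear processing and combination lower it to two.

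## I. Introduction

Precoders for multi-user multi-antenna systems are usually computed by iterative algorithms, whose latency has motivated learning the mapping from channel matrix to precoding matrix. This mapping, called the precoding policy, is equivariant to permutations of users and antennas. Zhao, Guo and Yang [1] designed the EdgeGNN to have this two-dimensional permutation equivariance (2D-PE). They bounded its estimation error and showed by simulation that it needs fewer samples than convolutional and fully connected networks.

The approximation error was treated qualitatively in [1]. It was argued that a matched inductive bias shrinks the hypothesis space without increasing this error, and that the error is governed by the smoothness of the policy and the scale of the network. It was also noted that two layers give the EdgeGNN a global receptive field. Since the estimation error bound in [1] grows with depth, one would like to know how shallow the network can be.

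### A. Related Works

The expressive power of GNNs for precoding was studied in [2] through their ability to distinguish channel matrices, which gave necessary conditions on the hidden dimensions. In [3]–[5], linear processing was identified as an obstacle to generalizing across numbers of users. These works do not bound the sum rate of an arbitrarily wide network tailored to the system size.

In machine learning, the EdgeGNN layer is the exchangeable matrix layer of [6] without its global pooling term. For a single set, three layers are universal [7]. Shallow invariant networks can fail to be universal even when they separate their inputs [8], whereas sufficiently deep equivariant networks are universal subject to separation constraints [9]. The depth in [9] is sufficient but need not be necessary. The depth–width lower bounds of [10] become void at unlimited width.

Our converse is related to precoding with distributed channel knowledge [11], [12]. Optimal precoders using only local channels were derived in [11] for the hardening bound on the rate. We bound the mean of the instantaneous sum rate, and must allow some global information as well as a low-rank term that depends on the entire channel.

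### B. Motivations and Contributions

We consider two questions. (Q1) What is the best performance of a shallow EdgeGNN of unlimited width? (Q2) At which depth does its approximation error vanish? With $K$ users and $N$ antennas, our results are as follows.

- In independent Rayleigh fading with fixed SNR and $K$ proportional to $N$, at most three layers achieve the sum rate of maximal-ratio transmission (MRT) up to an additive constant. The optimum is larger by $\Omega(K)$.
- For $K,N\ge3$ and any fading law with a density and a finite logarithmic moment, the multiplexing gain of three layers lies between three and four. The optimal gain is $\min(K,N)$.
- For the same fading laws, four layers with biases have zero approximation error in the limit of large width. In the large Rayleigh system, polynomial width suffices to approach the per-user rate of regularized zero-forcing (RZF).

To our knowledge, these are the first lower bounds on the sum-rate approximation error of the EdgeGNN that hold at every width. They show that the account in [1] needs a condition on depth.

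The proofs use three known ideas: decoupling by random subsets [13], counting boxes by Hölder's inequality [14], and the rigidity of complete bipartite frameworks [15]. The construction labels the vertices, a standard device for GNN universality [10].

Section II introduces the model. Section III states the results, Section IV evaluates them numerically, and Section V concludes. The main proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\sigma$ is the spectral norm, a bar denotes conjugation, and $x^+=\max(x,0)$. Logarithms are natural. All functions are Borel measurable.

## II. EdgeGNN for Learning Precoding Policy

### A. Precoding Policy and Approximation Error

The channel matrix $\mathbf H\in\mathbb C^{K\times N}$ has rows $\mathbf h_k$. Throughout, $\mathbf H$ has a density and $\mathbb E\log(1+\|\mathbf H\|^2)<\infty$. This includes correlated Rayleigh and Rician fading with nonsingular covariance. *Independent Rayleigh fading* means independent $\mathcal{CN}(0,1)$ entries.

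A policy outputs $\mathbf V=[v_{nk}]\in\mathbb C^{N\times K}$, with columns $\mathbf v_k$, which is rescaled to total power $P$. With unit noise variance, the sum rate is

$$
R(\mathbf H,\mathbf V)=\sum_{j=1}^K\log(1+\mathrm{SINR}_j),\qquad
\mathrm{SINR}_j=\frac{|\mathbf h_j\mathbf v_j|^2}{\sum_{k\ne j}|\mathbf h_j\mathbf v_k|^2+\|\mathbf V\|^2/P},
\tag{1}
$$

with all rates zero if $\mathbf V=\mathbf 0$. Define

$$
\mathcal R^\star=\mathbb E\max_{\mathbf V}R(\mathbf H,\mathbf V),\qquad \mathcal R_{\rm MRT}=\mathbb E R(\mathbf H,\mathbf H^{\mathsf H}).
$$

Edge $(k,n)$ of the EdgeGNN starts from $\mathbf d^{(0)}_{kn}=(\mathrm{Re}\,h_{kn},\mathrm{Im}\,h_{kn})$ and is updated by

$$
\mathbf d^{(l)}_{kn}=\phi_l\Big(\mathbf W_1^{(l)}\mathbf d^{(l-1)}_{kn}+\mathbf W_2^{(l)}\sum_m\mathbf d^{(l-1)}_{km}+\mathbf W_3^{(l)}\sum_j\mathbf d^{(l-1)}_{jn}+\mathbf w^{(l)}\Big).
\tag{2}
$$

Hidden layers use leaky ReLU. The last layer $L$ is linear and outputs the real and imaginary parts of $v_{nk}$. This is the network of [1] with biases $\mathbf w^{(l)}$ added. Our constructions use the biases. Our upper bounds on the rate hold with or without them, and for any hidden activation functions.

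Let $\mathcal R_L$ be the supremum of $\mathbb ER(\mathbf H,\mathbf V)$ over all widths and parameters of an $L$-layer EdgeGNN. These may depend on $K$, $N$ and $P$. Then $\mathcal R^\star-\mathcal R_L$ is the approximation error that no increase in width can remove. Two leaky ReLU units can pass a signal unchanged, so $\mathcal R_{\rm MRT}\le\mathcal R_1\le\mathcal R_2\le\cdots$.

### B. Structure of the Policies Learned with Three Layers

Let $r_k=\sum_nh_{kn}$ and $c_n=\sum_kh_{kn}$. We call a policy a *cross policy* if

$$
v_{nk}=u_{nk}+a_n+b_k,
\tag{3}
$$

where $u_{nk}$ depends only on row $k$, column $n$ and all the sums $r_j,c_m$. The terms $a_n$ and $b_k$ may be arbitrary functions of $\mathbf H$.

**Lemma 1.** *An EdgeGNN with $L\le3$ computes a cross policy.*

*Proof.* The vector $\mathbf d^{(1)}_{kn}$ is a function of $(h_{kn},r_k,c_n)$. Hence $\mathbf d^{(2)}_{kn}$ depends only on row $k$, column $n$ and the sums. If $L=3$, the linear output layer adds to a linear function of $\mathbf d^{(2)}_{kn}$ one term independent of $n$ and one independent of $k$. ∎

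## III. Understanding the Impact of Depth

Write $\mathbf G=\mathbf H/\sqrt N$, $\boldsymbol\Gamma=\mathbf G\mathbf G^{\mathsf H}$, $\beta=K/N$ and $z=\beta/P$.

### A. How Well Can Three Layers Perform?

In a series expansion of RZF, the first correction to MRT is $\mathbf G^{\mathsf H}\mathbf G\mathbf G^{\mathsf H}$. Its $(n,k)$ entry is a sum of products $\bar g_{jn}g_{jm}\bar g_{km}$, and the middle factor usually lies outside row $k$ and column $n$. The next lemma shows that a cross policy is nearly uncorrelated with such products.

Suppose $1/\alpha\le\beta\le\alpha$, and let

$$
\Omega=\{\|\mathbf G\|_\sigma\le C_0,\ \min\nolimits_k\|\mathbf g_k\|^2\ge1/2\}.
$$

In independent Rayleigh fading, $\Pr(\Omega^c)$ is exponentially small in $N$ for a suitable $C_0=C_0(\alpha)$ [13].

**Lemma 2.** *Assume independent Rayleigh fading, and let $\mathbf V$ be a cross policy. There is a random variable $\Xi\ge0$, with $\mathbb E[\Xi^21_\Omega]\le C(\alpha)$, such that on $\Omega$*

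$$
\sum_j\Big|\sum_{k\ne j}t_k\bar\Gamma_{jk}(\mathbf{GE})_{jk}-\frac1N\sum_kt_k(\mathbf{GE})_{kk}\Big|\le\Xi\|\mathbf E\|.
\tag{4}
$$

*This holds simultaneously for all complex $t_k$ with $|t_k|\le1$ and all $\mathbf E=x\mathbf V+\mathbf G^{\mathsf H}\mathrm{diag}(\mathbf s)$ with $x\in\mathbb C$, $\mathbf s\in\mathbb C^K$.*

*Proof.* See Appendix A. ∎

A deviation from MRT can therefore gain at most a multiple of its norm. It costs a multiple of its squared norm, which leads to the following bound.

**Proposition 1.** *Assume independent Rayleigh fading. For every $\alpha\ge1$ and $P>0$, there is $C=C(\alpha,P)$ such that every cross policy has mean sum rate at most $\mathcal R_{\rm MRT}+C$ whenever $1/\alpha\le K/N\le\alpha$. In particular,*

$$
\mathcal R_L=K\log\Big(1+\frac NK\cdot\frac P{1+P}\Big)+O_{\alpha,P}(1),\qquad L=1,2,3.
\tag{5}
$$

*Proof.* See Appendix B. ∎

The constant bounds the total gain of all $K$ users. Thus, the answer to Q1 is that a second and a third layer, however wide, add nothing to the limiting rate per user.

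### B. Which Depth Is Sufficient?

Let $\gamma>0$ solve $\gamma=1/(z+\beta/(1+\gamma))$. This is the large-system SINR of RZF. It strictly exceeds the SINR $1/(z+\beta)$ in (5).

**Proposition 2.**

*(i) Every 2D-PE policy is a limit in probability of four-layer EdgeGNNs. For all $K,N,P$ and $L\ge4$, $\mathcal R_L=\mathcal R^\star$.*

*(ii) Assume independent Rayleigh fading, fix $P,\epsilon>0$, and let $K/N\to\beta\in(0,\infty)$. For all large $N$, some four-layer EdgeGNN of width at most $N^{C(\beta,P,\epsilon)}$ has mean sum rate at least $K(\log(1+\gamma)-\epsilon)$.*

*Proof.* See Appendix C. ∎

Propositions 1 and 2 answer Q2. In independent Rayleigh fading,

$$
\liminf_{K/N\to\beta}\frac{\mathcal R^\star-\mathcal R_3}{K}\ge\log\frac{1+\gamma}{1+1/(z+\beta)}>0,\qquad\text{while}\quad\mathcal R^\star-\mathcal R_4=0.
\tag{6}
$$

The gap is present at every fixed load and SNR, including those at which [1] finds the policy smooth.

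### C. What Happens in a Finite System?

Proposition 1 is informative for large systems. The next result applies to fixed $K$ and $N$, and to general fading.

**Proposition 3.** *For $K,N\ge3$,*

$$
3\le\liminf_{P\to\infty}\frac{\mathcal R_3}{\log P}\le\limsup_{P\to\infty}\frac{\mathcal R_3}{\log P}\le4.
$$

*The upper bound also holds for the supremum over all cross policies.*

*Proof.* See Appendix D. ∎

Since $\mathcal R_4=\mathcal R^\star\sim\min(K,N)\log P$, four layers are necessary at high SNR whenever $\min(K,N)\ge5$.

### D. Extension to Other Architectures

Call a network *universal* if it approximates every 2D-PE policy in probability.

**Proposition 4.**

*(i) Add a global term $\mathbf W_4^{(l)}\sum_{j,m}\mathbf d^{(l-1)}_{jm}$ to (2). Then two layers compute only cross policies, and three layers are universal.*

*(ii) Allow arbitrary continuous processing and combination functions with sum pooling, as in the general update of [1]. Then one layer computes only cross policies, and two layers are universal.*

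*(iii) A two-layer circular convolutional network with $K\times N$ kernels and biases is universal.*

*Proof.* See Appendix E. ∎

The rate upper bounds of Propositions 1 and 3 apply below the thresholds in (i) and (ii), so these thresholds are sharp as well.

Part (iii) is an instance of known universality results [16], included for comparison. As observed in [1], the EdgeGNN is this convolutional network with more parameter sharing. At $L=2$ and $L=3$, the extra sharing matches the symmetry of the policy and yet causes the loss in (6).

## IV. Numerical Results

The table evaluates the limiting rates in (5) and Proposition 2(ii), in bits/s/Hz per user. These are large-system values, not simulations.

| $N/K$ | SNR | $L\le3$ (exact limit) | $L=4$ (lower bound) | Ratio |
|---|---|---|---|---|
| 2 | 0 dB | 1.00 | 1.27 | 79% |
| 2 | 10 dB | 1.49 | 3.57 | 42% |
| 2 | 20 dB | 1.58 | 6.67 | 24% |
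| 8 | 10 dB | 3.05 | 6.15 | 50% |

The EdgeGNNs simulated in [1] have four or eight layers, so both lie on the favorable side of the threshold.

## V. Conclusion

At unlimited width, the EdgeGNN with linear processing, sum pooling, biases and a linear output layer needs exactly four layers to learn the precoding policy in general. With fewer layers, it stays within a constant of MRT in large independent Rayleigh systems, and its multiplexing gain is at most four. We have not determined whether the three-layer multiplexing gain is three or four when $\min(K,N)\ge4$. Max pooling and non-linear output activations are not covered. The constructions show that good weights exist, and do not address whether training finds them.

## Appendix A: Proof of Lemma 2

Constants depend only on $\alpha$. We use two elementary facts. The unit sphere of $\mathbb C^d$ has a $1/2$-net of at most $5^{2d}$ points. The unit disc lies in $\sqrt2$ times the convex hull of $\mathcal Q=\{\pm1,\pm\mathrm i\}$.

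The left side of (4) is the maximum, over $|w_j|\le1$, of the modulus of

$$
\sum_{j\ne k}\sum_{n,m}w_jt_k\,\bar g_{jm}g_{km}g_{jn}e_{nk}-\frac{\sum_jw_j}{N}\sum_{k,n}t_kg_{kn}e_{nk}.
\tag{A.1}
$$

**Terms with $m=n$.** Together with the last term of (A.1), these equal

$$
\sum_{k,n}t_kg_{kn}e_{nk}\big(\theta_n-w_k|g_{kn}|^2\big),\qquad \theta_n=\sum_jw_j\big(|g_{jn}|^2-1/N\big).
$$

By Cauchy–Schwarz, the modulus is at most

$$
\|\mathbf E\|\Big(\|\mathbf G\|_\sigma\|\boldsymbol\theta\|+\big(\textstyle\sum_{k,n}|g_{kn}|^6\big)^{1/2}\Big),
$$

and $\mathbb E\sum_{k,n}|g_{kn}|^6=6K/N^2$.

Fix $\mathbf w\in\mathcal Q^K$ and a unit vector $\mathbf y$. Then $\mathbf y^{\mathsf H}\boldsymbol\theta$ is a linear combination of independent centered exponential variables. Its coefficients have moduli at most $1/N$, and their squared moduli sum to $K/N^2$. Bernstein's inequality [13] gives

$$
\Pr(|\mathbf y^{\mathsf H}\boldsymbol\theta|>x)\le4e^{-N\min(x,x^2)/C}.
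$$

A union bound over $4^K5^{2N}$ choices yields $\mathbb E\sup_{\mathbf w}\|\boldsymbol\theta\|^2\le C$.

**Terms with $m\ne n$.** Choose uniformly random subsets $\mathcal U$ of users and $\mathcal A$ of antennas. A term satisfies $k\in\mathcal U$, $j\notin\mathcal U$, $n\in\mathcal A$ and $m\notin\mathcal A$ with probability $1/16$. The sum of these terms is therefore $16$ times the average, over the subsets, of $\mathrm{tr}(\mathbf G_0^{\mathsf H}\mathcal X(\mathbf Y))$. Here

$$
\mathbf G_0=\mathbf G_{\mathcal U^c\mathcal A^c},\qquad \mathbf Y=\mathbf E_{\mathcal A\mathcal U},\qquad
\mathcal X(\mathbf Y)=\mathrm{diag}(\mathbf w_{\mathcal U^c})\,\mathbf G_{\mathcal U^c\mathcal A}\,\mathbf Y\,\mathrm{diag}(\mathbf t_{\mathcal U})\,\mathbf G_{\mathcal U\mathcal A^c}.
$$

By Jensen's inequality, it suffices to treat fixed subsets.

Let $\mathbf Y^\circ$ denote the orthogonal projection of a matrix onto the matrices with zero row and column sums. The remainder $\mathbf Y-\mathbf Y^\circ$ has rank at most two, and $\|\mathbf G_0-\mathbf G_0^\circ\|\le\sqrt2\|\mathbf G\|_\sigma$. Hence

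$$
\big|\mathrm{tr}(\mathbf G_0^{\mathsf H}\mathcal X(\mathbf Y))\big|\le\big|\mathrm{tr}(\mathbf G_0^{\circ\mathsf H}\mathcal X(\mathbf Y^\circ))\big|+2\sqrt2\|\mathbf G\|_\sigma^3\|\mathbf E\|.
\tag{A.2}
$$

Condition on $\mathbf G_0-\mathbf G_0^\circ$ and all entries outside $\mathbf G_0$. The Gaussian matrix $\mathbf G_0^\circ$ is independent of these data. The data determine all row and column sums of $\mathbf H$, the rows in $\mathcal U$, and the columns in $\mathcal A$. Since the projection removes $a_n+b_k$ from (3), they also determine $(\mathbf V_{\mathcal A\mathcal U})^\circ$. As $x$ and $\mathbf s$ vary, $\mathbf Y^\circ$ therefore ranges over a conditionally fixed space of dimension at most $K+1$.

For a unit vector $\mathbf Y^\circ$ in this space and $\mathbf w,\mathbf t\in\mathcal Q^K$, the trace on the right of (A.2) is a centered complex Gaussian. Its variance is at most $\Lambda^2/N$, where $\Lambda=\|\mathbf G_{\mathcal U^c\mathcal A}\|_\sigma\|\mathbf G_{\mathcal U\mathcal A^c}\|_\sigma$.

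A union bound over $16^K5^{2K+2}$ choices shows that the supremum over all admissible $\mathbf w,\mathbf t$ and unit $\mathbf Y^\circ$ has conditional second moment at most $C\Lambda^2K/N$. Finally, $\mathbb E\Lambda^2\le\mathbb E\|\mathbf G\|_\sigma^4\le C$ and $\|\mathbf Y^\circ\|\le\|\mathbf E\|$. Combining the bounds proves the lemma. ∎

## Appendix B: Proof of Proposition 1

Constants depend only on $\alpha$ and $P$. Since $R\le K\log(1+P\|\mathbf H\|^2)$, the event $\Omega^c$ contributes $O(1)$ to the mean. We work on $\Omega$ with $\mathbf V\ne\mathbf 0$, and rescale so that $\|\mathbf V\|=\|\mathbf G\|$. The factor $x$ in Lemma 2 permits this rescaling. Put

$$
\nu_j=\|\mathbf g_j\|^2,\quad \zeta=\frac{\|\mathbf G\|^2}{NP},\quad I_j^0=\sum_{k\ne j}|\Gamma_{jk}|^2,\quad D_j=\zeta+I_j^0,\quad\gamma_j=\frac{\nu_j^2}{D_j}.
$$

The SINR of MRT is $\gamma_j$. That of $\mathbf V$ is $|\mathbf g_j\mathbf v_j|^2/(\zeta+I_j)$, where $I_j=\sum_{k\ne j}|\mathbf g_j\mathbf v_k|^2$. On $\Omega$, the quantities $\nu_j,\zeta,D_j,\gamma_j$ lie between positive constants. Choose a constant $\kappa\in(0,1]$ with $\zeta\ge\kappa D_j$, and set

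$$
\varphi=1/(1+z+\beta),\qquad \tau^2=4/(\varphi\kappa).
$$

**Decomposing the precoder.** Let $s_k=\mathbf g_k\mathbf v_k/\nu_k$, and obtain $\tilde s_k$ by clipping the modulus of $s_k$ at $\tau$. Put $q_k=|\tilde s_k|^2$ and $\mathbf E=\mathbf V-\mathbf G^{\mathsf H}\mathrm{diag}(\tilde{\mathbf s})$. Then

$$
X:=\sum_k\bar{\tilde s}_k(\mathbf{GE})_{kk}=\tau\sum_k\nu_k(|s_k|-\tau)^+\ge0.
$$

Expanding $\|\mathbf V\|^2$ gives $\|\mathbf G\|^2=\sum_kq_k\nu_k+\Delta$, where $\Delta=\|\mathbf E\|^2+2X$. Define

$$
\rho=1-\Delta/\|\mathbf G\|^2\in[0,1],\qquad \rho'=\rho+\kappa(1-\rho),\qquad x_k=q_k/\rho'\in[0,\tau^2/\kappa].
$$

These satisfy

$$
\sum_k\nu_k(q_k-\rho)=0,\qquad\sum_k\nu_k(x_k-1)=-\frac{\kappa\Delta}{\rho'}\le-\kappa\Delta.
\tag{B.1}
$$

Since $\|\mathbf G\|^2\ge K/2$, we also have

$$
\|\mathbf q-\rho\mathbf 1\|\le\|\mathbf x-\mathbf 1\|+\sqrt K(1-\rho)\le\|\mathbf x-\mathbf 1\|+\sqrt{2\Delta}.
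$$

**Bounding the interference.** Dropping a nonnegative square gives

$$
I_j\ge\rho I_j^0+\sum_{k\ne j}(q_k-\rho)|\Gamma_{jk}|^2+2\,\mathrm{Re}\sum_{k\ne j}\bar{\tilde s}_k\bar\Gamma_{jk}(\mathbf{GE})_{jk}.
$$

Apply Lemma 2 to the first sum, with the matrix $\mathbf G^{\mathsf H}\mathrm{diag}(\mathbf q-\rho\mathbf 1)$ and $t_k=1$. Its centering term vanishes by (B.1). Apply it to the second sum with the matrix $\mathbf E$ and $t_k=\bar{\tilde s}_k/\tau$. Its centering term is nonnegative because $X\ge0$.

Thus $I_j\ge\rho I_j^0-\epsilon_j$, where $\epsilon_j\ge0$ and

$$
\sum_j\epsilon_j\le C\,\Xi\big(\sqrt\Delta+\|\mathbf x-\mathbf 1\|\big).
\tag{B.2}
$$

It follows that $\zeta+I_j\ge\rho'D_j-\epsilon_j$.

**Bounding the rate.** Since $\zeta+I_j\ge\zeta$, replacing the denominator $\zeta+I_j$ by $\rho'D_j$ lowers the $j$th rate by at most $\epsilon_j/\zeta$. Replacing every $|s_j|^2$ by $q_j$ lowers the sum rate by at most

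$$
\frac2\tau\sum_j(|s_j|-\tau)^+\le\frac{4X}{\tau^2}\le\frac{\varphi\kappa\Delta}2 .
$$

Therefore

$$
R\le\sum_j\log(1+x_j\gamma_j)+\sum_j\frac{\epsilon_j}\zeta+\frac{\varphi\kappa\Delta}2 .
\tag{B.3}
$$

Write $\gamma_j/(1+\gamma_j)=\varphi\nu_j+\xi_j$. On the bounded range of $x_j$, strong concavity gives, for some constant $\kappa'>0$,

$$
\log(1+x_j\gamma_j)\le\log(1+\gamma_j)+(\varphi\nu_j+\xi_j)(x_j-1)-\kappa'(x_j-1)^2 .
$$

Substituting this into (B.3) and using (B.1) and (B.2), we obtain

$$
\begin{aligned}
R(\mathbf H,\mathbf V)-R(\mathbf H,\mathbf H^{\mathsf H})
&\le C(\Xi+\|\boldsymbol\xi\|)\big(\sqrt\Delta+\|\mathbf x-\mathbf 1\|\big)-\tfrac{\varphi\kappa}2\Delta-\kappa'\|\mathbf x-\mathbf 1\|^2\\
&\le C'(\Xi^2+\|\boldsymbol\xi\|^2).
\end{aligned}
$$

The variables $N\nu_j$ and $NI_j^0/\nu_j$ are independent Gamma variables of shapes $N$ and $K-1$. Hence $(\nu_j,\zeta,I_j^0)$ has mean $(1,z,\beta)+O(1/N)$ and variances $O(1/N)$. On $\Omega$, $\xi_j$ is a Lipschitz function of this triple that vanishes at $(1,z,\beta)$. So $\mathbb E[\|\boldsymbol\xi\|^21_\Omega]\le C$, which proves the first claim.

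A second-order Taylor expansion at the same point gives $\mathbb E\log(1+\gamma_j)=\log(1+1/(z+\beta))+O(1/N)$. Together with Lemma 1, this proves (5). ∎

## Appendix C: Proof of Proposition 2

One hidden leaky ReLU layer approximates any continuous function uniformly on a compact set [17]. The next layer can form linear combinations of these units before pooling. It thus has access to approximations of any continuous function of the previous layer's inputs, and to the row and column sums of that function. We describe exact target functions below. The accuracies are then chosen from the last layer backwards.

**Labeling the vertices.** Divide $[-B,B]$ into $M$ equal bins. Let $\chi_i$ be a trapezoidal function supported on bin $i$, equal to one except on a fraction $1/M$ of the bin at each end. Define

$$
\boldsymbol\sigma_k=(\chi_i(\mathrm{Re}\,r_k))_{i\le M},\qquad\boldsymbol\omega_n=(\chi_i(\mathrm{Re}\,c_n))_{i\le M}.
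$$

Let $\mathcal E$ be the event that all $|h_{kn}|,|r_k|,|c_n|$ are at most $B$, the $\boldsymbol\sigma_k$ are distinct coordinate vectors, and so are the $\boldsymbol\omega_n$. Since $\mathbf H$ has a density, $\Pr(\mathcal E)$ can be made arbitrarily close to one.

**The layers.**

1. Layer 1 reads $(h_{kn},r_k,c_n)$ and supplies $h_{kn}\boldsymbol\omega_n$, $\boldsymbol\sigma_k$ and $\boldsymbol\omega_n$.
2. Layer 2 obtains $\mathbf y_k=\sum_mh_{km}\boldsymbol\omega_m$ by row pooling. It supplies $\boldsymbol\sigma_k\mathbf y_k^{\mathsf T}$ and passes on the labels.
3. Layer 3 obtains $\widetilde{\mathbf H}=\sum_j\boldsymbol\sigma_j\mathbf y_j^{\mathsf T}$ by column pooling. It supplies a function of $(\widetilde{\mathbf H},\boldsymbol\sigma_k,\boldsymbol\omega_n)$.
4. Layer 4 outputs this function.

On $\mathcal E$, $\widetilde{\mathbf H}$ is $\mathbf H$ with its rows and columns sorted and with zero rows and columns inserted. The labels locate edge $(k,n)$ in it.

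**Part (i).** For any 2D-PE policy, $v_{nk}$ is almost surely on $\mathcal E$ a single Borel function of $(\widetilde{\mathbf H},\boldsymbol\sigma_k,\boldsymbol\omega_n)$. By Lusin's theorem, this function agrees with a continuous one outside an event of arbitrarily small probability. This proves approximation in probability.

To obtain an $\epsilon$-optimal 2D-PE policy, sort $\mathbf H$, select the first $\epsilon$-optimal precoder from a countable dense set of nonzero matrices, and undo the sorting. The rate is nonnegative and continuous at $\mathbf V\ne\mathbf 0$. Fatou's lemma therefore gives $\mathcal R_4\ge\mathcal R^\star-\epsilon$.

**Part (ii).** The SINR satisfies

$$
\frac1{1+\mathrm{SINR}_j}\le\sum_k|(\mathbf{GV}-\mathbf I)_{jk}|^2+\frac{\|\mathbf V\|^2}{NP}.
$$

Indeed, the left side is the minimum mean square error over scalar receivers, and the right side is the error of one such receiver. Jensen's inequality gives

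$$
R\ge-K\log\frac{\|\mathbf{GV}-\mathbf I\|^2+z\|\mathbf V\|^2}{K}.
\tag{C.1}
$$

For $\mathbf V=\mathbf G^{\mathsf H}(\boldsymbol\Gamma+z\mathbf I)^{-1}$, the fraction equals $\frac zK\mathrm{tr}(\boldsymbol\Gamma+z\mathbf I)^{-1}$. It converges in probability to $1/(1+\gamma)$ [18].

Replace $1/(x+z)$ by a polynomial $p(x)$ that is uniformly close to it on $[0,C_0^2]$. A degree depending only on $\beta,P,\epsilon$ changes (C.1) by at most $\epsilon K/2$ on $\Omega$. With $\widetilde{\mathbf G}=\widetilde{\mathbf H}/\sqrt N$, the required output on $\mathcal E$ is

$$
\boldsymbol\omega_n^{\mathsf T}\widetilde{\mathbf G}^{\mathsf H}p(\widetilde{\mathbf G}\widetilde{\mathbf G}^{\mathsf H})\boldsymbol\sigma_k .
$$

The variables $\mathrm{Re}\,r_k$ are independent Gaussians with densities bounded by one, as are the $\mathrm{Re}\,c_n$. Hence $\Pr(\mathcal E^c)\to0$ for suitable $B$ and $M$ polynomial in $N$.

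Every target function above is then a sum of polynomially many functions of boundedly many variables. Their domains and Lipschitz constants are polynomially bounded. Each such function can be approximated to inverse-polynomial accuracy with polynomially many units. To do so, extend it to a periodic Lipschitz function, take a Fejér mean, and interpolate each sinusoidal ridge function piecewise linearly.

Errors propagate through the target functions with polynomial amplification. Polynomial width therefore makes the final Frobenius error at most $1/N$ on $\mathcal E$, and (C.1) completes the proof. ∎

## Appendix D: Proof of Proposition 3

### Upper bound

Let $\mathcal S=\{j:\mathrm{SINR}_j>\delta^{-2}\}$, and let $p(\delta)$ be the supremum of $\Pr(|\mathcal S|\ge5)$ over cross policies and $P$. Each rate is at most $\log(1+P)+\log(1+\|\mathbf H\|^2)$, so

$$
\mathbb ER\le(4+Kp(\delta))\log(1+P)+K\log(1+\delta^{-2})+K\,\mathbb E\log(1+\|\mathbf H\|^2).
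$$

It suffices to prove that $p(\delta)\to0$ as $\delta\to0$. By absolute continuity, we may assume independent Rayleigh fading.

**Reduction to a functional equation.** Suppose $|\mathcal S|\ge5$. Let $k\in\mathcal S$ maximize $s=|\mathbf h_k\mathbf v_k|$, and choose another $k'\in\mathcal S$. By a union bound, we may fix $k,k'$ and assume that three further members of $\mathcal S$ are $1,2,3$. For $\delta\le1/2$, the vector $\mathbf w=\mathbf v_k-\mathbf v_{k'}$ satisfies

$$
|\mathbf h_k\mathbf w|\ge s/2,\qquad|\mathbf h_j\mathbf w|\le2\delta s\quad(j=1,2,3).
\tag{D.1}
$$

By (3), $w_n=f_n+b_k-b_{k'}$, where $f_n=u_{nk}-u_{nk'}$. Define

$$
\mathbf y_n=\Big(h_{1n}-\frac{r_1}{r_3}h_{3n},\ h_{2n}-\frac{r_2}{r_3}h_{3n}\Big)\in\mathbb C^2,\qquad d=\max_{n,m}|f_n-f_m| .
$$

Below, $C(\mathbf H)$ is almost surely finite and does not depend on the policy. Since $\sum_n\mathbf y_n=\mathbf 0$, (D.1) gives $\|\sum_n\mathbf y_nf_n\|\le C(\mathbf H)\delta s$.

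Next, write $\mathbf h_j\mathbf w=r_jw_1+\sum_nh_{jn}(f_n-f_1)$. Using this first for $j=3$ and then for $j=k$ gives $s\le C(\mathbf H)(\delta s+d)$.

Discard the event $C(\mathbf H)>\delta^{-1/4}$, whose probability tends to zero. For small $\delta$, we then have $d\ge\delta^{1/4}s/2>0$. After another union bound over the pair of antennas attaining $d$, it remains to bound the probability of

$$
\mathcal F=\Big\{\Big\|\sum_n\mathbf y_nf_n\Big\|\le2\sqrt\delta\,|f_1-f_2|,\ f_1\ne f_2\Big\}.
$$

**Resampling.** Let $Z$ consist of all rows except the first three, all row and column sums, and $\mathbf y_4,\dots,\mathbf y_N$. Almost surely, $Z$ and $\mathbf y_n$ determine column $n$, because $r_1+r_2+r_3\ne0$. Given $Z$, therefore:

- $f_n$ is a function of $\mathbf y_n$ for $n\le3$, and is fixed for $n\ge4$;
- $\mathbf y_1+\mathbf y_2+\mathbf y_3$ equals a fixed vector $\mathbf y_0$;
- $(\mathbf y_1,\mathbf y_2)$ has a density on $\mathbb C^4$.

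Consider instead the law $\mu$ under which $Z$ is unchanged and

$$
\mathbf y_1=\mathbf p-\mathbf q,\qquad\mathbf y_2=\mathbf q-\mathbf t,\qquad\mathbf y_3=\mathbf y_0+\mathbf t-\mathbf p,
$$

where $\mathbf p,\mathbf q,\mathbf t$ are independent standard Gaussian vectors in $\mathbb C^2$. The true law is absolutely continuous with respect to $\mu$, and neither law depends on the policy. So it suffices to show that $\mu(\mathcal F)\to0$ uniformly over policies.

Take three independent copies of each of $\mathbf p,\mathbf q,\mathbf t$. By three applications of Hölder's inequality, all 27 triples $(\mathbf p_i,\mathbf q_j,\mathbf t_l)$ satisfy $\mathcal F$ with probability at least $\mu(\mathcal F)^{27}$.

Collect the corresponding values of $f_1,f_2,f_3$ in a vector $\mathbf f\in\mathbb C^{27}$. Let the linear map $\mathcal L$ send $\mathbf f$ to all pairwise differences of

$$
(\mathbf p_i-\mathbf q_j)f_{1,ij}+(\mathbf q_j-\mathbf t_l)f_{2,jl}+(\mathbf y_0+\mathbf t_l-\mathbf p_i)f_{3,li}.
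\tag{D.2}
$$

The map $\mathcal L$ does not depend on the policy, and it annihilates constant vectors.

Suppose that all 27 triples satisfy $\mathcal F$, and let $m=\max|f_{1,ij}-f_{2,jl}|>0$. Then $\|\mathcal L\mathbf f\|\le C\sqrt\delta\,m$, while $\mathbf f$ is at distance at least $m/2$ from the constant vectors. The least singular value of $\mathcal L$ on their orthogonal complement is thus at most $2C\sqrt\delta$. The probability of this event tends to zero, provided that $\ker\mathcal L$ almost surely contains only constants.

**The kernel.** If (D.2) is constant in $(i,j,l)$, fixing $l$ shows that

$$
f_{1,ij}(\mathbf p_i-\mathbf q_j)=\mathbf p_i'-\mathbf q_j'
\tag{D.3}
$$

for some vectors $\mathbf p'_i,\mathbf q'_j$. This linear system always has the trivial solutions $f_{1,ij}=\lambda$, $\mathbf p_i'=\lambda\mathbf p_i+\mathbf e$, $\mathbf q_j'=\lambda\mathbf q_j+\mathbf e$. Its minors are polynomials in the points. So it has no other solutions almost surely, provided that this holds for one configuration.

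Take $\mathbf p_1,\mathbf p_2,\mathbf p_3,\mathbf q_1,\mathbf q_2$ with no three on a complex line, and set $\mathbf q_3=(\mathbf p_1+\mathbf p_2)/2$. The equations with $j=3$ make $\mathbf p_1'-\mathbf p_2'$ parallel to $\mathbf p_1-\mathbf p_2$. After subtracting a trivial solution, $\mathbf p'_1=\mathbf p'_2=\mathbf 0$. Then $\mathbf q_1'$, $\mathbf q_2'$, $\mathbf p_3'$ and $\mathbf q_3'$ vanish in turn, since each is parallel to two independent vectors.

Thus $f_{1,ij}$ is a constant $\lambda_1$. The same argument gives $f_{2,jl}=\lambda_2$ and $f_{3,li}=\lambda_3$. Varying $i$ and $j$ in (D.2) shows that $\lambda_1=\lambda_2=\lambda_3$. This proves the upper bound.

### Lower bound

Serve the three users with the largest $\mathrm{Re}\,r_k$. Let $n_1,n_2$ be the two antennas with the largest $\mathrm{Re}\,c_n$. For a served user $k$, let $i,j$ be the other two, ordered by $\mathrm{Re}\,r$. Put $\eta_n=h_{jn}-r_jh_{in}/r_i$, and define

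$$
u_{n_1k}=\frac1{\eta_{n_1}},\qquad u_{n_2k}=-\frac1{\eta_{n_2}},\qquad b_k=-\sum_n\frac{h_{in}u_{nk}}{r_i}.
$$

Set all other $u_{nk}$ and $b_k$ to zero, and let $v_{nk}=u_{nk}+b_k$. Then $\mathbf h_i\mathbf v_k=0$ and $\mathbf h_j\mathbf v_k=\sum_n\eta_nu_{nk}=0$.

Since $N\ge3$, $\mathbf v_k\ne\mathbf 0$. For each fixed choice of the indices, $\mathbf v_k$ depends only on rows $i$ and $j$. Hence $\mathbf h_k\mathbf v_k\ne0$ almost surely, and $R/\log P\to3$ almost surely.

With the labels of Appendix C, layer 2 can read $\boldsymbol\sigma_k$, $\boldsymbol\omega_n$, $\sum_jh_{jn}\boldsymbol\sigma_j$, $\sum_jr_j\boldsymbol\sigma_j$ and $\sum_m\boldsymbol\omega_m$. On $\mathcal E$, these determine $u_{nk}$ and the $n$th summand of $b_k$. The linear third layer adds the former to the row sum of the latter.

As in Appendix C, three-layer networks therefore approximate this policy in probability. Applying Fatou's lemma, first to this approximation and then to $P\to\infty$, proves the lower bound. ∎

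## Appendix E: Proof of Proposition 4

(i) The first layer depends on $h_{kn}$, $r_k$, $c_n$ and $\sum_jr_j$, so a linear second layer has the form (3). For universality, let layer 1 supply $h_{kn}\boldsymbol\sigma_k\boldsymbol\omega_n^{\mathsf T}$ and the labels. Global pooling then delivers $\widetilde{\mathbf H}$ to layer 2, and Appendix C applies.

(ii) One layer depends only on row $k$ and column $n$. For universality, refine the bins so that, with high probability, the real parts of all $KN$ entries also lie in the flat parts of distinct bins.

Pooling $(h\chi_i(\mathrm{Re}\,h))_i$ in layer 1 lists the entries of row $k$ and of column $n$, and hence also gives their sums and labels. Layer 2 pools these lists, each multiplied by its label, and obtains the lists of all rows and all columns. Each entry $h_{jm}$ is the unique entry common to the lists of row $j$ and column $m$. The combination function thus has access to $(\widetilde{\mathbf H},\boldsymbol\sigma_k,\boldsymbol\omega_n)$, and Appendix C applies.

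(iii) For a 2D-PE policy, $v_{nk}$ is a fixed function of the cyclic shift of $\mathbf H$ that moves $(k,n)$ to the origin. A convolution with a full kernel, followed by a pointwise output layer, implements an arbitrary one-hidden-layer network of this shifted matrix. Lusin's theorem and [17] complete the proof. ∎
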